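\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Corrupted Normal Equations: the breakdown point of LAGS and the cost of one more sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least absolute gradient selector (\textbf{LAGS}) fits the $p$ normal equations $X^TX\beta=X^Ty$ in the $l_1$ norm. We ask how many of these equations may be wrong. The design is Gaussian with $n$ rows, $\beta$ is $s$-sparse, and we observe $X^TX$ and a copy of $X^Ty$ with $k$ entries changed by an adversary. We prove two things. (1) With unit weights, LAGS has the sharp breakdown boundary
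\[2e^{-q^2/2}+\sqrt{2\pi sn}/p=1,\qquad \P(|\mathcal N(0,1)|>q)=k/p,\]
so it loses its robustness as $n$ grows. Subtracting $nI$ from $X^TX$ removes the second term. (2) Extra samples harm every estimator, and the harm begins at an exact sample size. Let $k$ be a fixed fraction of $p$, at most one fifth, and let $s=o(p)$. At $n=p-2k$ the minimax error has the order $\sigma\sqrt{s\log(ep/s)/n}$ of the uncorrupted problem. At $n=p-2k+1$, and at every larger $n$, it is bounded away from zero. The proof couples two responses by a Brownian motion which sticks to the hyperplanes orthogonal to the predictors.
\end{abstract}

\section{Introduction}
Consider the linear model
\begin{equation}\label{model}
y=X\beta+\sigma\xi,
\end{equation}
where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries, $\sigma>0$, and $\|\beta\|_0\le s$. The Lasso \cite{Tib} and the Dantzig Selector \cite{CT07} use the data only through $X^TX$ and $X^Ty$. In genetics such summaries are often all that is released. The entries of $X^Ty$ are produced one predictor at a time, and some of them are wrong \cite{Chen}. We model this by observing only
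\begin{equation}\label{data}
G=X^TX,\qquad z=X^Ty+o,\qquad \|o\|_0\le k.
\end{equation}
The vector $o$ is chosen by an adversary who knows $\beta,X,y$ and may randomize.

Any Lasso or Dantzig solution has $\|z-G\hat\beta\|_\infty$ bounded by its tuning parameter, so one large entry of $o$ ruins it. Yang \cite{Yang} proposed to measure the gradient in the $l_1$ norm instead. With unit weights this estimator, the LAGS, is
\begin{equation}\label{lags}
\hat\beta\in\argmin_b\ \frac1n\|z-Gb\|_1+\lambda\|b\|_1 .
\end{equation}
The purpose in \cite{Yang} was to imitate hard thresholding, and the theory there needs $G$ to be invertible. But (\ref{lags}) is also the LAD-Lasso \cite{Wang} applied to the normal equations, so it is natural to ask whether it survives when some of them are false.

Earlier theory treats false \emph{observations}. For $l_1$ regression with independent Gaussian rows, Dwork, McSherry and Talwar \cite{DMT} found the breakdown point $0.239$, and Karmalkar and Price \cite{KP} extended it to sparse $\beta$. Rates under contamination are obtained in \cite{DT,Gao,DGKPX}; they improve with the sample size. In (\ref{data}) the rows of $G$ are dependent, its diagonal is large, and the noise $X^T\xi$ depends on $G$. These features change both the breakdown point and the rate.

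Coding theory supplies one piece of the answer. If $n\le p-2k$, then $X^Ty$ is a codeword from which $k$ errors can be removed \cite{CT05}. For larger $n$ some pairs of codewords can be confused, and Halder et al.\ \cite{Hal} describe what remains recoverable from a worst-case message. This does not settle the statistical problem, because $y$ is random and we want only a few coefficients of its mean.

In this paper we find the breakdown boundary of LAGS, and we show that the minimax error in (\ref{data}) jumps between $n=p-2k$ and $n=p-2k+1$. Section 2 gives the intuition. Section 3 states the results on LAGS, and section 4 those on arbitrary estimators. The proofs are in section 5, followed by remarks on computation in section 6 and a discussion in section 7.

\section{The LAGS with corrupted equations}
\subsection{Insight from a single predictor}
Let $\beta=be_1$. The equations belonging to the irrelevant predictors read
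\[z_j=b\,x_j^Tx_1+\sigma x_j^T\xi+o_j,\qquad j=2,\dots,p.\]
Given $x_1$ and $\xi$, this is a simple regression with $p-1$ independent observations, $k$ of which are then corrupted. So $b$ can be estimated even if $z_1$ is destroyed. Each irrelevant predictor carries information through its chance correlation with $x_1$.

\begin{defn}
An estimator \emph{breaks down} at $(X,\xi)$ if $\|\hat\beta-\beta\|_2$ is unbounded as $\beta$ and $o$ range over $\|\beta\|_0\le s$, $\|o\|_0\le k$.
\end{defn}

We use unit weights because the weights $w_i=1/|(G^{-1}z)_i|$ of \cite{Yang} break down at $k=1$. If $o=te_1$ and $t\to\infty$, all of them tend to zero, and for fixed $\lambda$ the estimator eventually equals $G^{-1}z$.

\subsection{The diagonal matters}
In the example, the first equation has coefficient about $n$, while the absolute coefficients of the others add up to about $\sqrt{2/\pi}\,p\sqrt n$. For large $n$ one equation outweighs all the rest. This suggests the \emph{hollow LAGS}
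\begin{equation}\label{hollow}
\hat\beta\in\argmin_b\ \frac1n\|z-Hb\|_1+\lambda\|b\|_1,\qquad H=G-nI.
\end{equation}
Since $z=H\beta+\sigma X^T\xi+(o+n\beta)$, the price is $s$ more corrupted equations.

\section{Properties of LAGS under corruption}
From now on $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants which may change between occurrences. Put
\[L_m=m\log(ep/m),\qquad \delta_m=\sqrt{L_m/\min(n,p)},\qquad\delta=\delta_s.\]
For $g\sim\mathcal N(0,1)$ and $\P(|g|>q)=\epsilon$, let $\tau(\epsilon)=e^{-q^2/2}$. This is the share of $\E|g|$ carried by the largest fraction $\epsilon$ of its values. The function $\tau$ is concave, $\tau(0)=0$, and $\tau(\epsilon)\le C\epsilon\sqrt{\log(e/\epsilon)}$.

\begin{thm}\label{upper}
Let $0<\eta\le1/2$ and $\lambda_0=Ap\delta/(\eta\sqrt{ns})$, where $A$ is a suitable absolute constant. Put
\[\kappa_0=\frac{2\tau(k/p)}{1-\eta}+\frac{C\delta}{\eta},\qquad
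\kappa=\kappa_0+\frac{\sqrt{2\pi sn}}{(1-\eta)p}.\]
With probability at least $1-Ce^{-L_s}$, the following hold for all $s$-sparse $\beta$ and $k$-sparse $o$.
\begin{itemize}
\item[(a)] If $\kappa<1$, every solution of (\ref{lags}) with $\lambda=1+\lambda_0$ satisfies $\|\hat\beta-\beta\|\le2\sigma\kappa/(1-\kappa^2)$.
\item[(b)] If $\kappa_0<1$, every solution of (\ref{hollow}) with $\lambda=\lambda_0$ satisfies $\|\hat\beta-\beta\|\le2\sigma\kappa_0/(1-\kappa_0^2)$.
\end{itemize}
\end{thm}

The tuning uses neither $\sigma$ nor $k$. For $k=0$, $n\le p$ and small $\delta$, part (a) gives the rate $\sigma\sqrt{s\log(ep/s)/n}$. The constants in $\kappa$ and $\kappa_0$ locate the breakdown exactly.

\begin{thm}\label{break}
Let $\delta\to0$, $k/p\to\epsilon\in(0,1)$ and $sn/p^2\to\theta\in[0,\infty]$. If
\[2\tau(\epsilon)+\sqrt{2\pi\theta}>1,\]
then with probability tending to one LAGS breaks down for every $\lambda\ge0$. If $2\tau(\epsilon)>1$, the same is true of the hollow LAGS.
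\end{thm}

The equation $2\tau(\epsilon)=1$ gives the constant $0.239$ of \cite{DMT,KP}. LAGS attains it when $n\ll p^2/s$. It tolerates five percent of false equations until $n\approx0.08\,p^2/s$, and no positive fraction beyond $n=p^2/(2\pi s)$. The hollow LAGS keeps the breakdown point $0.239$ however large $n$ is.

\section{How many samples to summarize}
\subsection{One sample past unique decoding}
Define
\[\omega=\frac kp\sqrt{\frac{(n-p)_++k}{n}}.\]
The following theorem is our main result.

\begin{thm}\label{couple}
There are absolute constants $c,k_0$ with the following property. If $k_0\le k\le p/5$ and $n>p-2k$, one can construct $X,y,y'$ on one probability space so that $(X,y)$ follows (\ref{model}) with $\beta=c\sigma\omega e_1$, $(X,y')$ follows (\ref{model}) with $\beta=0$, and
\[\P\big(\|X^Ty-X^Ty'\|_0\le2k\big)\ge3/4.\]
\end{thm}

At $n=p-2k+1$, this event requires $y-y'$ to be orthogonal to $n-1$ columns of $X$. The difference must therefore lie on one of finitely many lines.

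The closest construction we know is that of Diakonikolas et al.\ \cite[Lemma 2.2]{DDKLP}, who couple shifted Gaussian vectors in Hamming distance by moving one coordinate at a time. That step needs each coordinate to be random given the others. When $n<p$, each entry of $X^Ty$ is determined by $X$ and the other entries.

\subsection{The minimax error}
Let $R$ be the infimum of those $\rho$ for which some estimator based on $(G,z,\sigma)$ satisfies $\P(\|\hat\beta-\beta\|>\sigma\rho)\le1/4$ for every $s$-sparse $\beta$ and every adversary.

\begin{thm}\label{minimax}
Let $1\le s\le k\le p/5$, and let $\delta$ be below a small absolute constant.
\begin{itemize}
\item[(a)] If $n\le p-2k$, then $c\delta\le R\le C\delta$.
\item[(b)] If $n>p-2k$, then
\[c(\delta+\omega)\le R\le C\Big(\delta+\min\Big\{\frac kp,\ \omega\log^{3/2}\frac{ep}k\Big\}\Big).\]
\end{itemize}
The lower bounds hold even if $X$ is observed.
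\end{thm}

In words, let $k=\lfloor\epsilon p\rfloor$ with $0<\epsilon\le1/5$ fixed, and let $s=o(p)$. The summaries of $p-2k$ samples estimate $\beta$ consistently. The summaries of any larger sample leave an error of at least $c\sigma\epsilon^{3/2}$, and the error has order $\sigma\epsilon$ once $n\ge2p$. This is possible because an estimator which sees only summaries cannot discard a sample.

By Theorem \ref{upper}, the hollow LAGS is within a factor $C\sqrt{\log(ep/k)}$ of $R$ for $n\ge2p$. For fixed $\epsilon$ it is within a constant factor, depending on $\epsilon$, for all $n>p-2k$.

\section{Proofs of Theorems}
By scaling we take $\sigma=1$. Write $\mu=\sqrt{2/\pi}$ and $\Lambda=\mu p\sqrt n$. Let $\|v\|_{(k)}$ be the sum of the $k$ largest $|v_j|$, let $X_T$ consist of the columns in $T$, and let $\sign(0)=0$. We use that $m\le L_m\le p$, that $\binom pm\le e^{L_m}$, and that $L_m$ increases while $L_m/m$ decreases.

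Two standard inequalities recur. An $N\times d$ standard Gaussian matrix $Y$ satisfies, with probability at least $1-2e^{-u}$,
\begin{equation}\label{sv}
\big|\|Yv\|-\sqrt N\big|\le\sqrt d+\sqrt{2u}\quad\text{for all unit }v
\end{equation}
\cite[Theorem II.13]{DS}. For $N$ i.i.d.\ observations $g_j$ and a VC-subgraph class of dimension $D$ with envelope $F$,
\begin{equation}\label{vc}
\E\sup_f\Big|\sum_{j}\big(f(g_j)-\E f(g_j)\big)\Big|\le C\sqrt{ND\,\E F^2}
\end{equation}
\cite[Theorems 2.6.7 and 2.14.1]{VW}.

\subsection{Proof of Theorem \ref{upper}}
We need three lemmas. Estimates like the first are familiar from one-bit compressed sensing \cite{JLBB,PV}.

\begin{lem}\label{iid}
Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_d)$, with $N\le p$, and let $u\ge d$. With probability at least $1-Ce^{-u}$, for all unit $a,b$,
\begin{align}
\Big|\sum_j\sign(g_j^Ta)\,g_j^Tb-N\mu\,a^Tb\Big|&\le C\sqrt{pu},\label{i1}\\
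\Big|\sum_j\sign(g_j^Ta)\sign(g_j^Tb)-\frac{2N}\pi\arcsin(a^Tb)\Big|&\le C\sqrt{pu},\label{i2}\\
\|(g_j^Tb)_{j\le N}\|_{(k)}-\mu p\,\tau(k/p)&\le C\sqrt{pu}.\label{i3}
\end{align}
\end{lem}
\begin{proof}
The sums in (\ref{i1}) and (\ref{i2}) are centered at their means. Fix $b$. The functions $g\mapsto\sign(g^Ta)g^Tb$ form a class of dimension at most $Cd$ with envelope $|g^Tb|$, so the supremum over $a$ in (\ref{i1}) has mean at most $C\sqrt{Nd}$. The $j$th increment of its Doob martingale is bounded by $|g_j^Tb|+\mu$, and is therefore conditionally sub-Gaussian. Hence the supremum is at most $C\sqrt{Nu}$ with probability $1-e^{-3u}$. A union bound over a $1/2$-net of size $5^d$ and linearity in $b$ give (\ref{i1}).

The class in (\ref{i2}), indexed by $(a,b)$, has dimension at most $Cd$ and envelope $1$. So (\ref{vc}) and the bounded differences inequality apply.

For (\ref{i3}) assume $k\ge1$, and let $q$ be the quantile defining $\tau(k/p)$. Then
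\[\|(g_j^Tb)_j\|_{(k)}\le kq+\sum_j(|g_j^Tb|-q)_+ ,\]
and the right side has mean at most $\mu p\,\tau(k/p)$. By symmetrization and contraction, its largest deviation over $b$ has mean at most $C\sqrt{Nd}$. This deviation is a $\sqrt N$-Lipschitz function of $(g_j)$, so Gaussian concentration finishes the proof.
\end{proof}

\begin{lem}\label{sparse}
With probability at least $1-Ce^{-L_s}$, the following hold for every set $T$ of size $m\ge s$ and all $h,v$ supported in $T$ with $\|v\|=1$. With $r=\xi+Xh$ and $\phi=h^Tv/\sqrt{1+\|h\|^2}$,
\begin{align}
\big|\|Xv\|-\sqrt n\big|+\big|r^TXv/\|r\|-\sqrt n\,\phi\big|&\le C\sqrt{L_m},\label{s1}\\
\big|\sign(X^T\xi+Hh)^THv-\Lambda\phi\big|&\le C\Lambda\delta_m,\label{s2}\\
\|Hv\|_{(k)}-\Lambda\tau(k/p)&\le C\Lambda\delta_m,\label{s3}
\end{align}
and
\begin{equation}\label{s4}
\Big|\sum_{j\notin T}\sign(x_j^Tr)\sign(x_j^TXv)-\frac{2(p-m)}\pi\arcsin\frac{r^TXv}{\|r\|\|Xv\|}\Big|\le Cp\delta_m.
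\end{equation}
Here $0/0$ is read as $0$.
\end{lem}
\begin{proof}
Fix $T$ and put $Y=(\xi,X_T)$ and $u=3L_m$. By (\ref{sv}), $\|Y^TY-nI\|\le C(\sqrt{nL_m}+L_m)$. This gives (\ref{s1}) if $L_m\le cn$. Otherwise every term in (\ref{s1}) is at most $C\sqrt{L_m}$. It also gives
\[\|(Hv)_T\|_1\le C\sqrt m\,(\sqrt{nL_m}+L_m).\]

For $j\notin T$ we have $(X^T\xi+Hh)_j=x_j^Tr$ and $(Hv)_j=x_j^TXv$. Condition on $Y$ and apply Lemma \ref{iid} to the projections of these $p-m$ columns on $\col Y$. This gives (\ref{s4}). Together with (\ref{s1}), it gives (\ref{s2}) and (\ref{s3}) with an error of at most $C$ times
\[\sqrt m(\sqrt{nL_m}+L_m)+m\sqrt n+p\sqrt{L_m}+\sqrt{pL_m}(\sqrt n+\sqrt{L_m}).\]
This is at most $C(p\sqrt{L_m}+\sqrt{npL_m})\le C\Lambda\delta_m$. Finally, $\sum_{m\ge s}\binom pm e^{-3L_m}\le Ce^{-L_s}$.
\end{proof}

Put $f(\rho)=\sqrt{1+\rho^2}-1$ and
\[\Delta(h,o)=\|X^T\xi+o+Hh\|_1-\|X^T\xi+o\|_1.\]

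\begin{lem}\label{dense}
On the event of Lemma \ref{sparse}, for all $h\in\mathbb R^p$ and all $k$-sparse $o$,
\[\frac{\Delta(h,o)}\Lambda\ge(1-\eta^2)f(\|h\|)-2(1+\eta)\tau(k/p)\|h\|-\frac{A\delta}\eta\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big),\]
where $A$ is an absolute constant.
\end{lem}
\begin{proof}
We use the usual decomposition into blocks, as in \cite{CT07,KP}. For $h\ne0$ let
\[m=\min\Big\{p,\ \max\big(s,\lceil\|h\|_1^2/(\eta^2\|h\|^2)\rceil\big)\Big\}.\]
Write $h=h_0+h_1+\cdots$, in blocks of $m$ coordinates of decreasing magnitude. Since $\|h_i\|\le\|h_{i-1}\|_1/\sqrt m$, we have $\sum_{i\ge1}\|h_i\|\le\eta\|h\|$; the sum is empty if $m=p$. Put $\bar\delta=\delta\sqrt{2m/s}$. Then $\delta_{m'}\le\bar\delta$ for $s\le m'\le\min(2m,p)$, and
\[\bar\delta\|h\|\le(C\delta/\eta)(\|h\|+\|h\|_1/\sqrt s).\]

The convex function $F(h)=\|X^T\xi+Hh\|_1$ has the subgradient $H\sign(X^T\xi+Hh)$. Integrating (\ref{s2}) along the segment from $0$ to $h_0$ gives
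\[F(h_0)-F(0)\ge\Lambda\big(f(\|h_0\|)-C\bar\delta\|h\|\big).\]
Each later block is orthogonal to $h_0$. The subgradient inequality at $h_0$ and (\ref{s2}) therefore give $F(h)-F(h_0)\ge-C\Lambda\bar\delta\|h\|$. Also $\|h_0\|^2\ge(1-\eta^2)\|h\|^2$, so $f(\|h_0\|)\ge(1-\eta^2)f(\|h\|)$ by concavity of $x\mapsto\sqrt{1+x}-1$.

Summing (\ref{s3}) over the blocks gives
\[\|Hh\|_{(k)}\le\Lambda(1+\eta)\big(\tau(k/p)+C\bar\delta\big)\|h\|.\]
The lemma follows from $\Delta(h,o)\ge F(h)-F(0)-2\|Hh\|_{(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $h=\beta-\hat\beta$ and $\rho=\|h\|$. Sparsity of $\beta$ gives $\|\beta\|_1-\|\hat\beta\|_1\le2\sqrt s\rho-\|h\|_1$. In case (a), optimality of $\hat\beta$ and $G=H+nI$ imply
\[\Delta(h,o)-n\|h\|_1\le n(1+\lambda_0)(2\sqrt s\rho-\|h\|_1).\]
Note that $2n\sqrt s/\Lambda=\sqrt{2\pi sn}/p$ and $n\lambda_0/\Lambda=A\delta/(\mu\eta\sqrt s)$. When we insert Lemma \ref{dense}, the terms in $\|h\|_1$ can be dropped, because $\mu<1$. Dividing by $1-\eta^2$ leaves $f(\rho)\le\kappa\rho$. For $\kappa<1$ this says $\rho\le2\kappa/(1-\kappa^2)$.

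In case (b), optimality gives $\Delta(h,o+n\beta)\le n\lambda_0(2\sqrt s\rho-\|h\|_1)$. Apply the lemmas with $k'=\min(k+s,p)$ in place of $k$. Concavity gives $\tau(k'/p)\le\tau(k/p)+\tau(s/p)\le\tau(k/p)+C\delta$. Hence $f(\rho)\le\kappa_0\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{break}}
\begin{proof}
We use two attacks. The first hides a true signal, as in \cite{KP}, and the second plants a false one.

Fix a large integer $M$ and let $m\in\{s,Ms\}$, so that $m=o(p)$. Put $T=\{1,\dots,m\}$ and $v=\mathbf 1_T/\sqrt m$. Let $K$ consist of $T$ and the $k-m$ other indices with the largest $|(Gv)_j|$. Given $X_T$, the entries of $Gv$ outside $T$ are independent $\mathcal N(0,\|Xv\|^2)$, and $\|Xv\|^2=n+O_P(\sqrt n)$. By the law of large numbers,
\[\|(Gv)_{K\setminus T}\|_1-\|(Gv)_{K^c}\|_1=\Lambda\big(2\tau(\epsilon)-1+o_P(1)\big).\]
Also $\|(Gv)_T\|_1\ge\sqrt m\|Xv\|^2=n\sqrt m+o_P(\Lambda)$. Hence $\Gamma_m=\|(Gv)_K\|_1-\|(Gv)_{K^c}\|_1$ satisfies
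\[\Gamma_s+\frac{\Gamma_{Ms}}{\sqrt M}\ge\Lambda\Big(\frac{\sqrt{2\pi sn}}p+2\tau(\epsilon)-1-\frac1{\sqrt M}-o_P(1)\Big).\]
For large $M$ this is positive with probability tending to one. On that event, for every $\lambda$, at least one of $\Gamma_s+n\lambda\sqrt s$ and $\Gamma_{Ms}-n\lambda\sqrt{Ms}$ is positive.

Let $Q$ be $n$ times the objective in (\ref{lags}). With $m=s$, $\beta=tv$ and $o=-t(Gv)_K$,
\[Q(\beta)-Q(0)\ge t(\Gamma_s+n\lambda\sqrt s)-2\|X^T\xi\|_1.\]
With $m=Ms$, $\beta=0$ and $o=t(Gv)_K$,
\[Q(\beta)-Q(tv)\ge t(\Gamma_{Ms}-n\lambda\sqrt{Ms})-2\|X^T\xi\|_1.\]
In one of the two cases $Q(\beta)-\min Q\to\infty$ as $t\to\infty$. Since $Q$ is Lipschitz with a constant independent of $t$, the distance from $\beta$ to the set of minimizers tends to infinity.

For the hollow LAGS use the first attack. Since $Hv=Gv$ outside $T$, the coefficient of $t$ is at least $\Lambda(2\tau(\epsilon)-1-o_P(1))$.
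\end{proof}

\subsection{Proof of Theorem \ref{couple}}
We first bound the size of one cell of a random hyperplane arrangement. Bounds of this kind also appear in \cite{JLBB}.

\begin{lem}\label{cell}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge\max(d,1)$ and $N\ge C_0m$. Let $g_j\sim\mathcal N(0,1)$ and $\gamma_j\sim\mathcal N(0,I_d)$, $j\le N$, be independent. With probability at least $1-e^{-m}$, every $v$ with $\gamma_j^Tv\le|g_j|$ for all $j$ has $\|v\|\le C_0m/N$.
\end{lem}
\begin{proof}
Let $\ell=\lceil Cm\rceil$ with $C$ large, and take $C_0$ so that $8\ell\le C_0m$. The number of $j$ with $|g_j|\le8\ell/N$ is binomial with mean at least $4\ell$. By Chernoff's bound it is at least $\ell$ with probability at least $1-e^{-\ell}$. Keep $\ell$ such indices.

Each half-space $\{\gamma:\gamma^Tb\ge1\}$ with $\|b\|=1$ has Gaussian measure above $0.15$. By (\ref{vc}) and bounded differences, with probability at least $1-e^{-2m}$ every such half-space contains one of the retained $\gamma_j$. Taking $b=v/\|v\|$ gives $\|v\|\le\gamma_j^Tv\le8\ell/N$.
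\end{proof}

\begin{proof}[Proof of Theorem \ref{couple}]
Put $\alpha=1/100$ and
\[a=\Big\lfloor\frac k{96C_0}\Big\rfloor,\quad J=p-2k,\quad N_0=\min(J+a,\,n-a),\quad \nu=n-N_0+1.\]
For large $k_0$ we have $a\ge2$. Since $\nu=1+\max(n-J-a,\,a)$, we have $\nu\ge c((n-p)_++k)$. It therefore suffices to treat $\beta=te_1$ for any
\[0<t\le\alpha^2(a/p)\sqrt{\nu/n}.\]

\emph{The coupling.} Let $B$ be a standard Brownian motion in $\mathbb R^n$ independent of $X$, and use the filtration in which $X$ is known at time $0$. For a predictable process $\Pi_u$ of orthogonal projections put
\[W_u=tx_1+2\int_0^u\Pi\,dB,\qquad y=tx_1+B_1,\qquad y'=\int_0^1(I-2\Pi)\,dB.\]
The matrix $I-2\Pi$ is orthogonal. By L\'evy's characterization, $y'$ is standard Gaussian and independent of $X$. So both pairs have the required laws, and $y-y'=W_1$. This is a mirror coupling in the sense of \cite{LR}, with reflection in a subspace.

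We must choose $\Pi$ so that $W_1$ is orthogonal to $J$ columns. As in the edge-walk of Lovett and Meka \cite{LM}, the process sticks to the constraints that it meets. It runs in stages, each with its own batch of columns. A column $x_j$ of the current batch is \emph{frozen} as soon as $x_j^TW=0$. Let $V_u$ be the orthogonal complement of all columns frozen by time $u$. The range of $\Pi_u$ will always lie in $V_u$, so that $W_u\in V_u$. When the construction stops, we set $\Pi=0$.

\emph{Stage $0$.} The batch is $I_0=\{2,\dots,N_0+1\}$, the time interval is $[0,\alpha^2]$, and $\Pi_u$ projects on $V_u$. Let $D_j$ be the distance from $x_j$ to the span of the other columns of $I_0$. Then $D_j^2\sim\chi^2_\nu$, so $\E D_j^{-2}\le3/\nu$.

Until $j$ is frozen, the martingale $x_j^TW$ has quadratic variation rate $4\|\Pi x_j\|^2\ge4D_j^2$. By a time change and the reflection principle,
\[\P(j\text{ is not frozen at time }u\mid X)\le\frac{t|x_j^Tx_1|}{2D_j\sqrt u}.\]
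Let $U_u$ count the unfrozen columns of $I_0$. By Cauchy--Schwarz,
\[\E U_u\le pt\sqrt{n/(\nu u)}\le\alpha^2a/\sqrt u .\]
Hence $U_{\alpha^2}\le a$ with probability at least $1-\alpha$. If $N_0=J+a$, at least $J$ columns are then frozen, and the proof is complete.

Otherwise $N_0=n-a$, $\nu=a+1$ and $\dim V_u=a+U_u$. By It\^o's isometry,
\[\E\|W_{\alpha^2}\|^2=t^2n+4\int_0^{\alpha^2}(a+\E U_u)\,du\le5\alpha^2a.\]
So with probability at least $1-6\alpha$, stage $0$ ends with
\begin{equation}\label{start}
\dim V\le2a,\qquad\|W\|^2\le\alpha a.
\end{equation}
If (\ref{start}) fails, we stop.

\emph{Later stages.} We now halve the dimension repeatedly, each time with columns that have not been used. There are $p-1-N_0\ge k$ of these. For $1\le i\le i_*=\lfloor\log_2(4a)\rfloor$ put
\[d_i=4a\,2^{-i},\qquad m_i=4a\,2^{-3i/4},\qquad N_i=\lfloor k\,2^{-i/8}/12\rfloor.\]
Since $\sum_{i\ge1}2^{-i/8}<12$, we can fix disjoint batches $I_i$ of $N_i$ unused columns. For large $k_0$ we have $N_i\ge k2^{-i/8}/24$, so
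\[C_0m_i/N_i\le2^{-5i/8},\qquad m_i\ge\max\{d_i,(4a)^{1/4}\}.\]

Suppose stage $i$ starts at $W=w$ with $\dim V\le d_i+1$; for $i=1$ this follows from (\ref{start}). If $w=0$, we stop with success. Otherwise $V'=V\cap w^\perp$ has dimension at most $d_i$. Consider the cell
\[\mathcal C=\{v\in V':\ \sign(x_j^Tw)\,x_j^T(w+v)\ge0\text{ for all }j\in I_i\}.\]
The past of the process is a function of $B$, $x_1$ and the earlier batches, so it is independent of the columns in $I_i$. Apply Lemma \ref{cell} to $v/\|w\|$, with $g_j=x_j^Tw/\|w\|$ and with $\gamma_j$ the projection of $-\sign(g_j)x_j$ on $V'$. With probability at least $1-e^{-m_i}$,
\begin{equation}\label{small}
\|v\|^2\le2^{-5i/4}\|w\|^2\quad\text{for all }v\in\mathcal C.
\end{equation}
If (\ref{small}) fails, we stop. If it holds, let $\Pi_u$ project on $V_u\cap w^\perp$, and run until $\dim V_u\le d_i/2+1$. This may take no time.

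During the stage no $x_j^TW$ with $j\in I_i$ can change sign, so $W-w$ stays in $\mathcal C$. Since $W-w$ is orthogonal to $w$, the stage multiplies $\|W\|^2$ by at most $1+2^{-5i/4}$. The product of these factors is below $3$, so every stage starts with $\|w\|^2\le3\alpha a$.

While the stage runs, $\Pi$ has rank greater than $d_i/2$, and $\|W-w\|^2-4\int\operatorname{rank}\Pi\,du$ is a martingale. By optional stopping and (\ref{small}), the expected length of the stage is at most
\[\frac{2^{-5i/4}\cdot3\alpha a}{2d_i}=\frac{3\alpha}8\,2^{-i/4}.\]
These numbers sum to less than $2\alpha$. So the later stages take total time above $1/2$ with probability at most $4\alpha$.

\emph{Conclusion.} Since $d_{i_*}<2$, the last stage ends with $\dim V\le1$. At least $n-1\ge J$ columns are then frozen. The probability that the construction has not succeeded by time $1$ is at most
\[10\alpha+i_*\exp\big(-(4a)^{1/4}\big),\]
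which is below $1/4$ for large $k_0$.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}
Since $\delta$ is small, $s/p\le\delta^2$ is small and $L_s\ge\log(ep)\ge\log(e/\delta^2)$ is large. In particular, events of probability $Ce^{-L_s}$ may be discarded in the upper bounds.

\begin{proof}[Proof of the lower bounds]
Let $\beta$ have support $S$, and let $P$ project on $\col X_{S^c}$. The vector $o=-X^T(I-P)X\beta$ vanishes outside $S$, so the adversary may use it. Then $z=X^T(PX\beta+\xi)$. The Kullback--Leibler divergence of the law of $(X,PX\beta+\xi)$ from that of $(X,\xi)$ is
\[\tfrac12\E\|PX\beta\|^2\le\tfrac12\min(n,p)\|\beta\|^2.\]
There are $e^{cL_s}$ unit $s$-sparse vectors at mutual distance at least $c$ \cite[Lemma 4.10]{Mas}. Multiply them by a small constant times $\delta$. By Fano's inequality, every rule for identifying the true one errs with probability at least $1/2$ for one of them. Hence $R\ge c\delta$.

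Now let $n>p-2k$. If $k<k_0$, then $\omega\le k/p\le k_0\delta$ and nothing remains to prove. Otherwise use Theorem \ref{couple}. Under either value of $\beta$, the adversary draws the other response from its conditional law. When $X^Ty$ and $X^Ty'$ differ in at most $2k$ places, it reports the vector which agrees with $X^Ty$ in the first $k$ of these places and with $X^Ty'$ elsewhere. Otherwise it changes nothing. It changes at most $k$ entries in either case, and the two data sets coincide with probability at least $3/4$. At any radius below half the distance between the two parameters, the two error probabilities therefore sum to at least $3/4$. Hence $R\ge c\omega$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
\emph{The case $n\le p-2k$.} Almost surely any $n$ columns of $X$ are linearly independent. So a nonzero vector in $\col G=\col X^T$ has at least $p-n+1>2k$ nonzero entries. Thus $X^Ty$ is the only vector in $\col G$ which differs from $z$ in at most $k$ places. Recover it, and apply Theorem \ref{upper}(b) with $k=0$.

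\emph{The bound $C(\delta+k/p)$.} We apply regression depth \cite{RH,Gao} to the normal equations. Call an $s$-sparse $b$ \emph{deep} if, for all $|T|=2s$ and all $v$ supported in $T$,
\[\sum_{j\notin T}\sign\big((z-Gb)_j\big)\sign\big((Gv)_j\big)\le2k+C_1p\delta.\]
By (\ref{s1}), the cosine in (\ref{s4}) equals $\phi+O(\delta)$ when $m=2s$. The corruption changes the sum by at most $2k$. Taking $h=0$ shows that $\beta$ is deep if the constant $C_1$ is large enough.

If $b\ne\beta$ is deep, take $h=\beta-b$, $v=h/\|h\|$, and $T$ containing the support of $h$. The sum in (\ref{s4}) is then at most $4k+C_1p\delta$, so
\[\frac{\|h\|}{\sqrt{1+\|h\|^2}}\le\sin\frac{2\pi k}p+C\delta.\]
Since $\sin(2\pi/5)<1$, every deep $b$ satisfies $\|b-\beta\|\le C(\delta+k/p)$. For $n>2p$ we have $\omega\ge k/(\sqrt2p)$, so this finishes that case.

\emph{The case $p-2k<n\le2p$.} For $|K|=2k$ and $|T|=2s$ define
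\[E_{K,T}=(\col X\cap\ker X_{K^c}^T)+\col X_T,\qquad E_T'=\col(X_{T^c}X_{T^c}^TX_T).\]
Their dimensions are at most $4k$ and $2s$. Call $\zeta\in\col X$ \emph{typical} if its projections on all $E_{K,T}$ have norm at most $C_2\sqrt{L_k}$, and its projections on all $E'_T$ have norm at most $C_2\sqrt{L_s}$. There are at most $e^{4L_k}$ pairs $(K,T)$ and $e^{2L_s}$ sets $T$. So for large $C_2$ the projection $\xi_0$ of $\xi$ on $\col X$ is typical with probability $1-Ce^{-L_s}$.

By (\ref{sv}) and the same union bounds, with probability $1-Ce^{-L_s}$ we have $\|X\|\le C\sqrt p$ and, for all $K,T$, all $w\in\ker X_{K^c}^T$ and all $h$ supported in $T$,
\begin{gather}
\|X_K^Tw\|\le C\sqrt{(n-p)_++L_k}\,\|w\|,\label{m1}\\
\|X_{K\setminus T}^TXh\|\le C\sqrt{L_k}\,\|Xh\|,\qquad\|X_{T^c}^TXh\|\ge\tfrac12\sqrt p\,\|Xh\|.\label{m2}
\end{gather}
For (\ref{m1}), note that $\ker X_{K^c}^T$ has dimension $n-p+2k$ and is independent of $X_K$. For (\ref{m2}), condition on $X_T$.

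Let $\hat\beta$ be any deep $b$ such that $\|z-X^T(Xb+\zeta)\|_0\le k$ for some typical $\zeta$. The pair $(\beta,\xi_0)$ qualifies. The rule depends on $X$ only through $G$, because it is unchanged when $X$ is multiplied on the left by an orthogonal matrix. The conditions are semialgebraic, so a measurable choice exists.

Put $h=\beta-\hat\beta$, supported in some $T$, and $w=Xh+\xi_0-\zeta$. Then $X^Tw$ is supported in some $K$, so $\xi_0-\zeta=w-Xh\in E_{K,T}$. Typicality gives $\|\xi_0-\zeta\|\le C\sqrt{L_k}$. Depth and (\ref{s1}) give $\|Xh\|\le C\sqrt n(\delta+k/p)\le C\sqrt{L_k}$. Hence $\|w\|\le C\sqrt{L_k}$.

Let $g=X_{T^c}^TXh$ and $\psi=X_{T^c}g\in E_T'$. Then
\[\|g\|^2=\psi^TXh=\psi^Tw-\psi^T(\xi_0-\zeta).\]
By typicality the last term is at most $C\sqrt{pL_s}\,\|g\|$ in absolute value. By (\ref{m1}) and (\ref{m2}),
\[|\psi^Tw|\le\|X_{K\setminus T}^TXh\|\,\|X_K^Tw\|\le C\frac{\|g\|}{\sqrt p}\,L_k\sqrt{(n-p)_++L_k}.\]
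Since $\|g\|\ge c\sqrt{np}\,\|h\|$, we conclude that
\[\|h\|\le C\sqrt{\frac{L_s}n}+C\,\frac{L_k}p\sqrt{\frac{(n-p)_++L_k}n}\le C\Big(\delta+\omega\log^{3/2}\frac{ep}k\Big).\qedhere\]
\end{proof}

\section{Computation and Implementation}
The hollow LAGS is the linear program of \cite{Yang} with $H$ in place of $G$, so it has $3p$ unknowns and $4p$ constraints. It is convex even when $H$ is indefinite.

For $n<p$ and $\lambda=0$, LAGS is the $l_1$ decoder of \cite{CT05}, since $Xb$ ranges over $\mathbb R^n$. If $n/p$ is bounded away from one and $k/p$ is below a constant depending on that bound, it recovers $X^Ty$ exactly with high probability. A second linear program then attains the rate in Theorem \ref{minimax}(a). Decoding all the way to $n=p-2k$ is done above by exhaustive search, as are the estimators for Theorem \ref{minimax}(b). We do not claim efficient algorithms for these.

\section{Discussion}
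\subsection{Limits of the results}
We have assumed independent Gaussian predictors and an exactly known Gram matrix. Theorem \ref{minimax}(a) also needs the uncorrupted entries of $z$ to be exact. Theorem \ref{minimax} does not cover $k<s$. Its bounds have the same order unless $n/p\to1$ and $k/p\to0$ together, where they can differ by the factor $\log^{3/2}(ep/k)$.

\subsection{Contributions in this paper}
The $l_1$ norm on the gradient gives LAGS a tolerance for false normal equations which the Lasso and the Dantzig Selector lack. We have determined this tolerance exactly, and shown that removing the diagonal preserves it in large samples. We have also shown that, with a fixed fraction of false equations, the unique decoding condition $n\le p-2k$ is necessary for consistency to the last sample, even when only one coefficient is unknown. A natural next question is how the jump changes when the summaries are rounded or the predictors are correlated.

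\end{document}
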